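# Simple Contracts for Submodular Teams with Independent Private Types: A Tight Bound through Virtual Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who contracts, under limited liability, with a team of agents who have hidden actions and hidden types. The project succeeds with a probability that is monotone and submodular in the actions. Types are independent and finitely supported, and they may determine both what an agent can do and at what cost. Our benchmark is the optimal deterministic dominant-strategy menu of contracts in a virtual instance whose costs are multiplied by $1+\delta$.

We show that, for every $\delta\in(0,1]$, one of two simple contracts extracts an $\Omega(\delta)$ fraction of this benchmark, however many agents, actions, and types there are. The first is a linear contract, whose guarantee holds in every Bayes-Nash equilibrium. The second is a sequence of offers that hires at most one agent and compensates those who decline. A randomized polynomial-time algorithm finds such a contract together with a lower bound on its utility. It uses value queries when actions are listed explicitly, and also demand queries when actions are sets with additive costs.

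The factor $\delta$ is tight up to a constant. For every small $\delta$, it is NP-hard to distinguish instances whose benchmark is at least $V$ from instances in which every limited-liability mechanism, even a randomized one, earns $O(\delta V)$. Without virtual costs, the optimal utility with $n$ agents is NP-hard to approximate within $n^{1/3-\alpha}$ for any $\alpha>0$.

## 1 Introduction

Contract design asks how a principal should pay agents whose effort cannot be observed. In a team, the principal sees only the joint outcome, so an agent who is promised part of the reward can collect it while the others work [20]. Computational research has shown that this obstacle is manageable when the agents are substitutes. For submodular success probabilities, a constant fraction of the optimal utility can be obtained in polynomial time with oracle access [10, 11].

These algorithms assume that the principal knows the agents' skills and costs. When these are private, free riding becomes more severe, because any agent can claim to be productive, receive a share, and then do nothing. The principal may thus have to pay even the agents who are not hired.

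Cacciamani, Bernasconi, Castiglioni, and Gatti [6] formulate this Bayesian problem in general. They compute almost optimal randomized contracts with a linear program whose size is exponential in the number $n$ of agents. They also propose to evaluate simple contracts against a *virtual* instance with inflated costs. With costs multiplied by $n(1+\delta)$, an affine contract extracts a $\delta/(1+\delta)$ fraction of the virtual welfare. This contract charges the agents, and they prove that no deterministic contract with limited liability can give such a guarantee in general.

We ask three questions about teams of substitutes with private types.

1. *Can good contracts be computed in time polynomial in the number of agents?*
2. *Can these contracts be simple and respect limited liability?*
3. *By how much must costs be inflated to compete with the optimal contract?*

### 1.1 Our Contributions

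We answer these questions for binary outcomes, monotone submodular success probabilities, and independent finite types. We place no restriction on the number of actions or on the dimension of the types. Let $\mathrm{Opt}_D^{1+\delta}$ be the utility of the optimal deterministic contract of [6] when costs are multiplied by $1+\delta$. Such a contract is a dominant-strategy menu that may depend arbitrarily on all the reports.

First, we prove that two simple formats suffice. One is a *linear contract*, which fixes the shares and collects no reports. The other is a *sequence of offers*, in which each agent in turn either takes the project alone or declines in exchange for a payment. If any deterministic contract has expected reward $R$ and utility $U>0$, then one of the two formats earns $\Omega(U^2/R)$ (Theorem 5.1). Simple contracts are therefore a constant approximation whenever the optimal contract keeps a constant fraction of its reward.

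Next, we show that simple contracts always earn $\Omega(\delta)\cdot\mathrm{Opt}_D^{1+\delta}$, and that they can be found in randomized polynomial time (Theorem 5.2). The algorithm needs value queries for explicit actions, and also demand queries for combinatorial actions with additive costs. Thus, when the benchmark is the optimal contract instead of the welfare, an arbitrarily small constant inflation replaces the factor $n$.

Finally, we prove a matching hardness result (Theorem 6.1). For small $\delta$, it is NP-hard to distinguish $\mathrm{Opt}_D^{1+\delta}\ge V$ from the case in which every limited-liability mechanism earns $O(\delta V)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm that certifies its utility can improve on our worst-case guarantee by more than a constant, even with secret randomized payments. At $\delta=0$ the problem is NP-hard to approximate within $n^{1/3-\alpha}$, already with three types per agent and two non-idle actions per type. Hence the constant approximations known for complete information do not survive multi-dimensional types.

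Our constants are large, and we have not optimized them. The positive results concern the deterministic benchmark, and we make no such claim against optimal randomized contracts.

### 1.2 Related Works

**Works on teams without private types.** Babaioff et al. [3] initiate the computational study of teams. Dütting et al. give constant approximations for submodular rewards with binary actions [10] and with combinatorial actions [11], and they study weaker equilibrium notions in [12]. We borrow from these works the split between one large agent and many small ones, and the idea of doubling the shares to control every equilibrium. Our greedy choice of shares resembles the online policy of [13], where agents are randomly available but observed on arrival. In [14] the private information belongs to the principal. Feldman et al. [16] show that budget constraints make the multi-action problem inapproximable.

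**Works on private types.** With a single agent and general outcomes, optimal deterministic menus are hard to compute [7, 18], while randomized menus are tractable [8]. Alon et al. [2] give distributional conditions under which linear contracts are approximately optimal. Gottlieb and Moreira [17] exploit the fact that every type can claim the most generous bonus in a menu, and so do we. For teams, McAfee and McMillan [21] work without limited liability, and Castiglioni et al. [9] assume individually observed outcomes. The closest works are [6] and that of Bollini et al. [5], who characterize the optimal mechanism for assigning one task to one agent with binary effort.

**Other techniques.** The form of our guarantee is inspired by the selling-separately-or-bundling theorem of [4]. We also use the threshold argument behind prophet inequalities [1, 23], the repair of approximate incentive compatibility by mixing a contract with the reward [15], and smoothness for submodular games [25] in its Bayesian form [22, 24].

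## 2 Preliminaries

There are $n$ agents. Agent $i$ has a finite set $E_i$ of elements, these sets are disjoint, and $E=\bigcup_iE_i$. An action of agent $i$ is a set $a_i\subseteq E_i$, and $\emptyset$ means idling. We identify a profile $a$ with $\bigcup_i a_i$, and $a_{-i}$ with $\bigcup_{j\ne i}a_j$.

The principal receives reward $1$ on success and $0$ on failure. Success has probability $f(a)$, where $f:2^E\to[0,1]$ is monotone and submodular with $f(\emptyset)=0$. Writing $f(X\mid Y)=f(X\cup Y)-f(Y)$, every profile $a$ and set $Y$ satisfy

$$\sum_i f(a_i\mid a_{-i})\le f(a),\qquad \sum_i f(a_i\mid Y)\ge f(a)-f(Y).\tag{1}$$

Agent $i$ has a private type $\lambda_i$, drawn independently from a known distribution with finite support $\Lambda_i$. The type determines a family of available actions and their costs $c_i^{\lambda_i}(\cdot)\ge0$. Idling is always available and free. Since different types may have different actions, this also models private productivity. We omit the superscript $\lambda_i$ when it is clear.

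Our algorithms read the $n$ marginal distributions and accept two representations.

- With *explicit actions*, the actions and costs of each type are listed, and $f$ is accessed by value queries.
- With *combinatorial actions*, each type may choose any subset of a given part of $E_i$, and costs are additive. Here we also allow demand queries, which return a maximizer of $f(X)-\sum_{e\in X}p_e$ for given prices $p$.

All numbers are rational, and their bit length counts in the instance size.

### 2.1 Contract Design

**Deterministic contracts.** A deterministic contract maps each reported profile $\lambda$ to recommended actions $a(\lambda)$, flat payments $t_i(\lambda)$, and shares $\rho_i(\lambda)$. Agent $i$ receives $t_i$ on failure and $t_i+\rho_i$ on success. *Limited liability* requires both amounts to be non-negative. The expected payment and the agent's utility are

$$P_i(\lambda)=t_i(\lambda)+\rho_i(\lambda)f(a(\lambda)),\qquad u_i(\lambda)=P_i(\lambda)-c_i^{\lambda_i}(a_i(\lambda)).$$

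As in [6], the contract must be *dominant-strategy incentive compatible* (DSIC). This means that, for all $i$ and $\lambda$, all $\lambda'=(\lambda_i',\lambda_{-i})$, and all actions $b$ available to $\lambda_i$,

$$u_i(\lambda)\ge t_i(\lambda')+\rho_i(\lambda')f\big(b\cup a_{-i}(\lambda')\big)-c_i^{\lambda_i}(b).\tag{2}$$

The *reward* of the contract is $R=\mathbb E f(a(\lambda))$, and its *utility* is $U=R-\mathbb E\sum_iP_i(\lambda)$. We write $\mathrm{Opt}_D$ for the largest utility.

We may assume that shares are non-negative. If $\rho_i(\lambda)<0$, then (2) with $\lambda'=\lambda$ and $b=\emptyset$ forces $f(a)=f(a_{-i})$ and $c_i(a_i)=0$. We can then pay the flat amount $P_i(\lambda)$ instead, which every type could already secure by making this report and idling.

**General mechanisms.** In a *mechanism*, each agent sends a message. The principal then draws a private signal for each agent, together with non-negative payments for success and failure, which need not be disclosed. Finally, the agents act. We consider Bayes-Nash equilibria of this game. Deterministic contracts and the randomized contracts of [6] are special cases.

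### 2.2 Simple Contracts

A contract is *simple* if it has one of the following forms.

**Linear contracts.** Agent $i$ receives a fixed share $\sigma_i\ge0$ on success, and there is no communication. The utility of a linear contract is the principal's utility in the worst Bayes-Nash equilibrium, possibly mixed.

**Sequential offers.** Let $v_i^{\lambda_i}(\rho)=\max_b\{\rho f(b)-c_i^{\lambda_i}(b)\}$ be the agent's utility from working alone at share $\rho$. An *offer* is a pair $(\rho,t)$ with $\rho\in[0,1]$ and $t\ge0$. Agents are approached in order, each with their own offer. An agent with $v_i(\rho)>t$ accepts and plays a recommended best response at share $\rho$. The process then stops, and everybody else idles. Otherwise the agent declines and receives the *severance* $t$. Agents who are not reached receive nothing. This is a DSIC deterministic contract.

### 2.3 Virtual Costs

For $\alpha\ge1$, let $\mathrm{Opt}_D^\alpha$ be the value of $\mathrm{Opt}_D$ after all costs are multiplied by $\alpha$. The virtual welfare is $\mathsf V^\alpha=\mathbb E\max_a\{f(a)-\alpha\sum_ic_i(a_i)\}$.

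## 3 Sequential Offers and the Structure of Deterministic Contracts

In this section, we show that a deterministic contract can greatly outperform sequential offers only by obtaining a substantial reward from agents with small shares.

### 3.1 Finding Good Offers

Given $\xi\in(0,1)$, we restrict offers to the grid of shares $\rho$ such that $1-\rho$ is a non-negative integer power of $1-\frac1{4n}$ and $1-\rho\ge\xi^2/3$. Let $\mathrm{Seq}_\xi$ be the best utility of sequential offers on this grid.

For an offer $o$ made to agent $i$, let $q_i(o)$ be the acceptance probability. Let $\Pi_i(o)$ be the principal's expected profit, where the profit is $(1-\rho)f(b)$ if the agent accepts and plays $b$, and $-t$ otherwise.

**Lemma 3.1.** *Offers attaining $\mathrm{Seq}_\xi$ can be computed in time polynomial in the instance size and $\log(1/\xi)$. If $\mathrm{Seq}_\xi\le\theta$, then $\Pi_i(o)\le\theta$ for every grid offer $o$, and the numbers $\nu_i=\max_o\{\Pi_i(o)-\theta q_i(o)\}$ satisfy $\nu_i\ge0$ and $\sum_i\nu_i\le\theta$.*

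### 3.2 Decomposing a Deterministic Contract

Fix a deterministic contract with reward $R$ and utility $U>0$, and set

$$\varepsilon=\frac{U}{80R},\qquad T=\varepsilon R=\frac U{80},\qquad \theta=\varepsilon T=\frac{U^2}{6400R}.$$

Our analysis is driven by the *free-riding rent*, which is the most that an agent can collect by lying and idling:

$$z_i(\lambda_{-i})=\max_{\lambda_i}\big\{t_i(\lambda)+\rho_i(\lambda)f(a_{-i}(\lambda))\big\}.$$

Every type must be paid at least this amount, so $\mathbb E\sum_iz_i\le R$. Call agent $i$ *expensive* at $\lambda_{-i}$ if $z_i\ge T/16$, and *cheap* otherwise. Define

$$d_i(\lambda)=\begin{cases}(f(a_i)-P_i-T)^+&\text{if $i$ is expensive},\\ (f(a_i)-3T)^+-P_i&\text{if $i$ is cheap}.\end{cases}$$

Intuitively, $d_i$ is the profit that the contract draws from large individual contributions of agent $i$.

**Lemma 3.2.** *If $\xi\le T$ and $\mathrm{Seq}_\xi\le\theta$, then $\mathbb E\sum_id_i\le25T$.*

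To prove the lemma, we replace the whole menu that agent $i$ faces at $\lambda_{-i}$ with one offer. The difficulty is that the menu can use the teammates both to steer the agent's action and to tell types apart, while an offer has no teammates. We compensate by slightly raising the largest share in the menu and by paying a severance slightly above $z_i$. A type who then accepts is either profitable enough to justify ending the search, or has a large marginal contribution in the original contract. By submodularity, few agents can be of the second kind at once.

The remaining utility is captured by the following notion. A *light plan* consists of a profile $a'(\lambda)$ of available actions for each $\lambda$, and of numbers $\sigma_i(\lambda_{-i})\in[0,1/16]$, such that

$$c_i^{\lambda_i}(a_i'(\lambda))\le\sigma_i(\lambda_{-i})\,f\big(a_i'(\lambda)\mid a'_{-i}(\lambda)\big)\qquad\text{for all } i,\lambda.$$

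Its reward is $W=\mathbb Ef(a')$ and its *load* is $S=\mathbb E\sum_i\sigma_i$. A light plan need not be incentive compatible, and its load may exceed $1$. What matters is that $\sigma_i$ does not depend on the type of agent $i$.

**Lemma 3.3.** *If $\xi\le T$ and $\mathrm{Seq}_\xi\le\theta$, then there is a light plan with $W\ge U/2$ and $S\le80R/U$.*

## 4 The Power of Linear Contracts

We now show how to compete with a light plan without collecting reports. We start with a smoothness bound.

**Lemma 4.1.** *Fix shares $\sigma$. Let $y(\lambda)$ be any profiles of available actions in which the agents with $\sigma_i=0$ idle. The random action profile $X$ of any Bayes-Nash equilibrium satisfies*

$$2\,\mathbb Ef(X)\ge\mathbb E\Big[f(y)-\sum_{i:\sigma_i>0}c_i(y_i)/\sigma_i\Big].$$

This already shows that, in our setting, the welfare guarantee of [6] holds with limited liability up to a factor $2$.

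**Corollary 4.1.** *For every $\delta>0$, the linear contract with equal shares $\frac1{n(1+\delta)}$ has utility at least $\frac{\delta}{2(1+\delta)}\mathsf V^{n(1+\delta)}$.*

*Proof.* Apply Lemma 4.1 to the profiles that maximize the virtual welfare. The principal keeps a $\delta/(1+\delta)$ fraction of the reward. ∎

To compete with optimal contracts, we must choose who receives a share. The following procedure has a parameter $\kappa>0$, which acts as a price on shares. It builds a number $s_i$ and a strategy $y_i(\lambda_i)$ for each agent, initially $0$ and $\emptyset$.

**Procedure $\mathrm{Shares}(\kappa)$.** For $i=1,\dots,n$:

1. Let $w_i(b)$ be the average of $f(b\mid Y_{i-1})$ over polynomially many fresh samples of the random set $Y_{i-1}=\bigcup_{j<i}y_j(\lambda_j)$.
2. For each $s\in\{\frac1{8n},\frac2{8n},\dots,\frac18\}$ and each type $\lambda_i$, find an available action $y^s(\lambda_i)$ with
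$$w_i(y^s)\ge c_i(y^s)/s\qquad\text{and}\qquad w_i(y^s)\ge\max_b\{w_i(b)-c_i(b)/s\}.\tag{3}$$
Let $Q_i(s)=\mathbb E\,w_i(y^s(\lambda_i))$. Also let $y^0=\emptyset$ and $Q_i(0)=0$.
3. Among the values $s$ with $Q_i(s)\ge\kappa s$, let $s_i$ maximize $Q_i(s)$, and set $y_i=y^{s_i}$.
4. Stop if $\sum_{j\le i}s_j\ge1/8$.

Return the linear contract with shares $2s_i$ and the number $Q=\sum_iQ_i(s_i)$.

**Lemma 4.2.** *For any $\beta\in(0,1)$, the procedure can be run in time polynomial in the instance size, the bit length of $\kappa$, and $\log(1/\beta)$, so that the following hold with probability at least $1-\beta$.*

1. *The returned contract has utility at least $Q/11$.*
2. *If some light plan satisfies $\kappa\le\frac W{6(S+1)}$, then $Q\ge\kappa/8$.*

## 5 Approximating Optimal Contracts through Virtual Costs

Combining the two formats gives our main structural result.

**Theorem 5.1.** *Suppose that $f$ is monotone submodular and types are independent. If a deterministic contract has reward $R$ and utility $U>0$, then some simple contract has utility at least $c\,U^2/R$, where $c=1/(2\cdot10^5)$.*

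*Proof.* Take any $\xi\le T$. If $\mathrm{Seq}_\xi>\theta=U^2/(6400R)$, we are done. Otherwise, Lemma 3.3 gives a light plan with

$$\frac W{6(S+1)}\ge\frac{U/2}{6\cdot81R/U}=\frac{U^2}{972R}.$$

Choose a power of two $\kappa\in\big[\frac{U^2}{1944R},\frac{U^2}{972R}\big]$. By Lemma 4.2, there is a linear contract with utility at least $Q/11\ge\kappa/88\ge c\,U^2/R$. ∎

Any contract that is profitable under inflated costs has a margin $U/R$ of order at least $\delta$ under the true costs. This yields the following guarantee.

**Theorem 5.2.** *Suppose that $f$ is monotone submodular, types are independent, and actions are explicit or combinatorial. Given $\delta\in(0,1]$, a randomized algorithm running in time polynomial in the instance size and $\log(1/\delta)$ outputs a simple contract and a number $\mathrm{Alg}$ such that, with probability at least $0.99$,*

$$\text{utility of the contract}\ \ge\ \mathrm{Alg}\ \ge\ \frac c2\,\delta\cdot\mathrm{Opt}_D^{1+\delta}.$$

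A linear contract is not itself DSIC. If computation is not a concern, we can replace it with a weighted version of the affine contract of [6], shifted to restore limited liability. Given shares $\sigma$, agents with $\sigma_i=0$ idle and are unpaid. The others are recommended a profile $a$ maximizing $f(a)-\sum_jc_j(a_j)/\sigma_j$ for the reported types. Agent $i$ receives the share $\sigma_i$ and the flat payment

$$t_i=\sigma_i\Big(h_i-\sum_{j\ne i}\frac{c_j(a_j)}{\sigma_j}\Big),\qquad h_i=2\max_{b_{-i}}\Big\{f(b_{-i})-\sum_{j\ne i}\frac{c_j(b_j)}{2\sigma_j}\Big\}.$$

**Proposition 5.1.** *These affine contracts are DSIC and satisfy limited liability. Under the hypotheses of Theorem 5.1, either one of them or a sequence of offers has utility $\Omega(U^2/R)$.*

**Remark 5.1.** Theorem 5.1 fails for XOS functions, that is, maxima of additive functions. Let each of $n^n$ free actions be available to each agent independently with probability $1/n$. Let $f=\max_kN_k/n$, where $N_k$ agents play action $k$. With probability at least $1-1/e$ some action is available to everyone, so a deterministic contract earns $1-1/e$ without payments. Sequential offers earn at most $1/n$. Under a linear contract the actions are independent, so $\mathbb E\sum_kN_k^2\le2n$ and the reward is at most $\sqrt{2/n}$.

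## 6 The Necessity of Virtual Costs

We conclude by showing that the dependence on $\delta$ is inherent in the problem.

**Theorem 6.1.** *Consider instances with explicit actions, an explicitly described monotone submodular $f$, independent types, at most three types per agent, and at most two non-idle actions per type. Let $C=16000$.*

1. *For every fixed $\delta\in(0,1/C)$, given an instance and $V>0$, it is NP-hard to distinguish $\mathrm{Opt}_D^{1+\delta}\ge V$ from the case in which every equilibrium of every mechanism gives the principal at most $C\delta V$.*
2. *For every fixed $\alpha\in(0,1/3)$, it is NP-hard to approximate $\mathrm{Opt}_D$ within a factor $n^{1/3-\alpha}$. The same holds for the optimum over any class of mechanisms that contains the deterministic contracts.*

The number $\mathrm{Alg}$ of Theorem 5.2 solves the first problem when $C$ is replaced by any constant below $c/2$. The threshold for this problem is therefore $\Theta(\delta)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

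In the reduction, each main agent is a *junior*, occasionally a *senior*, and very rarely a *star*. Hiring stars requires a large share, and the other types must be paid not to claim it. Seniors need slightly more than juniors. Paying everyone the senior rate consumes essentially all the profit from stars, so the principal must find a way to pay seniors more than juniors. This can be done cheaply in a team where a senior's work matters and a junior's work is redundant. Such a team exists if a given formula is satisfiable, and it does not exist if the formula is far from satisfiable.

The same instances give a bound that needs no complexity assumption.

**Proposition 6.1.** *For every $\delta\in(0,1/C)$, there is an instance with $\mathrm{Opt}_D^{1+\delta}>0$ in which every simple contract has utility at most $C\delta\cdot\mathrm{Opt}_D^{1+\delta}$.*

## A Proofs Omitted from Section 3

**Proof of Lemma 3.1.** Fix a share $\rho$. Lowering $t$ to the largest element of $\{0\}\cup\{v_i^{\lambda_i}(\rho):\lambda_i\in\Lambda_i\}$ that does not exceed it preserves the accepting types and does not decrease the profit. Hence only polynomially many offers matter. Each is evaluated with one best response per type, found by enumeration or by a demand query.

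Backward induction gives $\mathrm{Seq}_\xi=V_1$, where

$$V_{n+1}=0,\qquad V_i=\max_o\{\Pi_i(o)+(1-q_i(o))V_{i+1}\}.$$

The offer $(0,0)$ is always declined, so $\nu_i\ge0$ and $0\le V_{i+1}\le V_i\le\theta$. It follows that $\Pi_i(o)\le\theta$ and $\nu_i\le V_i-V_{i+1}$. Summing over $i$ completes the proof. ∎

**Proof of Lemma 3.2.** Fix $i$ and $\lambda_{-i}$. Until the last step, expectations are over $\lambda_i$, which has its prior distribution by independence. Write

$$z=z_i,\qquad\bar\rho=\max_{\lambda_i}\rho_i(\lambda),\qquad m_i=f(a_i\mid a_{-i}),\qquad g=f(a_i)-P_i.$$

*Consequences of incentive compatibility.* Constraint (2) and the monotonicity of $f$ give $u_i\ge z$ and $u_i\ge v_i(\bar\rho)\ge\bar\rho f(a_i)-c_i(a_i)$. Together with the definition of $z$ and $m_i\le f(a_i)$, this yields

$$\max\{z,\bar\rho f(a_i)\}\le P_i\le z+\rho_im_i\le z+\bar\rho f(a_i).\tag{4}$$

The agent can report truthfully and idle, and $t_i\ge0$. Therefore

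$$c_i(a_i)\le\rho_im_i,\qquad\rho_if(a_{-i})\le z.\tag{5}$$

Call agent $i$ *pivotal* at $\lambda$ if $m_i>\varepsilon f(a_{-i})$. We will prove

$$\mathbb E\,d_i\le\nu_i+\theta/n+\theta\Pr[i\text{ is pivotal}]+23\varepsilon z.\tag{6}$$

If $\bar\rho\ge1-T$ or $z\ge1$, then (4) gives $g\le T$ for every type. In that case $d_i\le0$ and (6) holds. We assume from now on that $\bar\rho<1-T$ and $z<1$.

*Choice of the share.* Let $1-\rho$ be the largest power of $1-\frac1{4n}$ strictly below $\frac T{T+z}(1-\bar\rho)$. Then $1-\rho\ge\frac34\cdot\frac T2\cdot T$, so $\rho$ is on the grid. Write $\rho=\bar\rho+\Delta(1-\bar\rho)$. By construction,

$$\frac z{T+z}<\Delta\le\frac zT+\frac1{4n},\qquad1-\Delta\ge\frac34\cdot\frac T{T+z}.\tag{7}$$

By (4) and (5), every type satisfies

$$v_i(\rho)\ge\rho f(a_i)-c_i(a_i)\ge\Delta(1-\bar\rho)f(a_i)\ge\Delta g.\tag{8}$$

Let $b$ be any best response of this type when working alone at share $\rho$. Since $b$ is also available at share $\bar\rho$,

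$$\Delta(1-\bar\rho)f(b)\ge v_i(\rho)-v_i(\bar\rho)\ge v_i(\rho)-u_i.\tag{9}$$

By (4), the right-hand side is at least

$$\rho f(a_i)-P_i=\Delta g+(1-\Delta)(\bar\rho f(a_i)-P_i)\ge\Delta g-(1-\Delta)z.$$

By (7) we have $(1-\Delta)z\le\Delta T$, so the principal's profit from hiring this type is

$$(1-\rho)f(b)=(1-\Delta)(1-\bar\rho)f(b)\ge(1-\Delta)(g-T).\tag{10}$$

*The offer without severance.* Consider the offer $(\rho,0)$. By (8), all types with $g>T$ accept, and no type yields a negative profit. Lemma 3.1, (7), and (10) give

$$\mathbb E(g-T)^+\le\frac\theta{1-\Delta}\le\frac43\,\theta\Big(1+\frac zT\Big).\tag{11}$$

If agent $i$ is expensive, then $1\le16z/T$. The right-hand side is then at most $23\varepsilon z$, which proves (6).

*The offer with severance.* Suppose that agent $i$ is cheap. By (7), $\Delta<1/2$ and $z\le\frac{17}{16}\Delta T$. Consider the offer $(\rho,t)$ with

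$$t=(1+\varepsilon)z+2\Delta\theta\le2\Delta T.$$

For each type, let $N$ be the principal's profit, reduced by $\theta$ if the type accepts. Then $\mathbb EN\le\nu_i$. We claim that

$$N\ge d_i-\varepsilon z-2\Delta\theta-\Delta(g-T)^+-\theta\cdot\mathbf 1[i\text{ is pivotal}].\tag{12}$$

Recall that $d_i=\max\{g-3T,-P_i\}$. If $g>2T$, the type accepts by (8). Then (10) and $\theta\le T$ give $N\ge g-2T-\Delta(g-T)$. Since $g-2T\ge d_i$, (12) follows.

If $g\le2T$, then $d_i\le\max\{-T,-P_i\}\le-z$, and there are three cases.

- If the type declines, then $N=-z-\varepsilon z-2\Delta\theta$.
- If the type accepts and is pivotal, then $N\ge-\theta$.
- If the type accepts and is not pivotal, then (4) and (5) give $u_i\le z+\rho_im_i\le(1+\varepsilon)z$. Thus $v_i(\rho)-u_i>2\Delta\theta$, and (9) gives $(1-\bar\rho)f(b)>2\theta$. Since $\Delta<1/2$, the profit exceeds $\theta$ and $N\ge0$.

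This proves (12). For a cheap agent, (11) gives $\mathbb E(g-T)^+\le2\theta$. Taking expectations in (12), we obtain

$$\mathbb E\,d_i\le\nu_i+\theta\Pr[i\text{ is pivotal}]+\varepsilon z+4\Delta\theta.$$

By (7), $4\Delta\theta\le4\varepsilon z+\theta/n$, so (6) holds.

*Summing over the agents.* A pivotal agent has $m_i>\frac\varepsilon{1+\varepsilon}f(a)$. By (1), at most $1+1/\varepsilon$ agents are pivotal at any profile. Averaging (6) over $\lambda_{-i}$ and summing over $i$ gives

$$\mathbb E\sum_id_i\le\theta+\theta+\theta(1+1/\varepsilon)+23\varepsilon R=3\theta+24T\le25T.\qquad∎$$

**Proof of Lemma 3.3.** Let $\sigma_i=\min\{1/16,z_i/T\}$. The load is at most $R/T=80R/U$. For each $\lambda$, we construct $a'$ so that

$$f(a)-\sum_iP_i\le f(a')+\sum_id_i+15T.\tag{13}$$

Every agent satisfies $-P_i\le d_i$ and $f(a_i)-P_i\le d_i+3T$. Expensive agents also satisfy $d_i\ge0$ and $f(a_i)-P_i\le d_i+T$.

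If $f(a_{-i})<T$ for some $i$, then $f(a)\le f(a_i)+T$, and (13) holds with $a'=\emptyset$.

Otherwise, (5) gives $\rho_i\le z_i/T$ for every $i$. Hence all agents in $B=\{i:\rho_i\ge1/16\}$ are expensive.

If $|B|\ge16$, then $f(a)-\sum_{i\in B}P_i\le0\le\sum_{i\in B}d_i$, and again (13) holds with $a'=\emptyset$.

If $|B|\le15$, obtain $a'$ from $a$ by letting the agents in $B$ idle. Then $f(a)\le f(a')+\sum_{i\in B}f(a_i)$, which gives (13). For $i\notin B$, (5) and submodularity give $c_i(a_i')\le\rho_if(a_i\mid a_{-i})\le\sigma_if(a_i'\mid a'_{-i})$.

Thus $(a',\sigma)$ is a light plan. Taking expectations in (13) and using Lemma 3.2, we get $U\le W+40T=W+U/2$. ∎

## B Proofs Omitted from Section 4

**Proof of Lemma 4.1.** Let $\tilde\lambda$ be an independent copy of $\lambda$, and let $\tilde y=y(\tilde\lambda)$. An agent $i$ with $\sigma_i>0$ can deviate by sampling $\tilde\lambda_{-i}$ and playing $y_i(\lambda_i,\tilde\lambda_{-i})$. By independence, this action and $X_{-i}$ have the same joint distribution as $\tilde y_i$ and $X_{-i}$.

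Divide the equilibrium condition by $\sigma_i$, subtract $\mathbb Ef(X_{-i})$, and drop the non-negative equilibrium cost. This gives

$$\mathbb Ef(X_i\mid X_{-i})\ge\mathbb Ef(\tilde y_i\mid X_{-i})-\frac{\mathbb Ec_i(y_i)}{\sigma_i}\ge\mathbb Ef(\tilde y_i\mid X)-\frac{\mathbb Ec_i(y_i)}{\sigma_i}.$$

Summing over these agents and applying both inequalities in (1) proves the lemma. ∎

**Proof of Lemma 4.2.**

*Implementation.* With explicit actions, any maximizer of $w_i(b)-c_i(b)/s$ satisfies (3). With combinatorial actions, start from $y=\emptyset$, scan the available elements, and add $e$ whenever $w_i(\{e\}\mid y)\ge c_i(\{e\})/s$. The first inequality of (3) follows by summing over the added elements. Since $w_i$ is monotone submodular, every available $b$ satisfies

$$w_i(b)\le w_i(y)+\sum_{e\in b\setminus y}w_i(\{e\}\mid y)\le w_i(y)+c_i(b)/s,$$

which is the second inequality.

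We have $f(b\mid Y_{i-1})\in[0,f(b)]$. By Hoeffding's inequality and a union bound, $O(n^2(|E|+\log(n/\beta)))$ samples per agent ensure that, with probability at least $1-\beta$,

$$\big|w_i(b)-\mathbb Ef(b\mid Y_{i-1})\big|\le\frac{f(b)}{8n}\qquad\text{for all processed $i$ and all }b\subseteq E_i.\tag{14}$$

Fix samples for which (14) holds. Let $Y=\bigcup_iy_i(\lambda_i)$ and $F=\mathbb Ef(Y)=\sum_i\mathbb Ef(y_i\mid Y_{i-1})$. Since $y_i$ is independent of $Y_{i-1}$ and $f(y_i)\le f(Y)$, (14) gives $|Q-F|\le F/8$.

*First claim.* By (3), $\sum_{i:s_i>0}\mathbb Ec_i(y_i)/s_i\le Q$. Therefore

$$\mathbb E\Big[f(Y)-\sum_{i:s_i>0}\frac{c_i(y_i)}{2s_i}\Big]\ge\frac89Q-\frac12Q=\frac7{18}Q.\tag{15}$$

The stopping rule gives $\sum_i2s_i\le1/2$. By Lemma 4.1, every equilibrium gives the principal at least $7Q/72\ge Q/11$.

*Second claim.* If the stopping condition is met, then $Q\ge\kappa\sum_is_i\ge\kappa/8$. Otherwise all agents are processed, and step 3 guarantees $Q_i(s_i)\ge Q_i(s)-\kappa s$ for every candidate $s$.

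Let $(a',\sigma)$ be the light plan. Fix $i$ and $\lambda_{-i}$, and let $s$ be the smallest positive candidate with $s\ge2\sigma_i(\lambda_{-i})$. It exists because $\sigma_i\le1/16$, and $s\le2\sigma_i+\frac1{8n}$. Let $\tilde Y$ be an independent copy of $Y$. By (3), (14), and submodularity,

$$Q_i(s_i)\ge\mathbb E_{\lambda_i,\tilde Y}\Big[f(a_i'\mid\tilde Y)-\frac{f(a')}{8n}-\frac12f(a_i'\mid a'_{-i})\Big]-\kappa\Big(2\sigma_i+\frac1{8n}\Big).$$

Average over $\lambda_{-i}$, sum over $i$, and use (1) to obtain

$$Q\ge(W-F)-\frac W8-\frac W2-\kappa\Big(2S+\frac18\Big).$$

Since $F\le\frac87Q$ and $\frac38W\ge\frac94\kappa(S+1)$, we get $\frac{15}7Q\ge2\kappa$. In particular, $Q\ge\kappa/8$. ∎

## C Proofs Omitted from Section 5

**Proof of Theorem 5.2.** We may assume that $f$ is not identically zero. Let $R_0$ be the smallest probability of a type profile, multiplied by the smallest positive value of $f$ on a singleton. It has polynomial bit length, and every deterministic contract with positive reward has $R\ge R_0$.

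Set $\xi=\delta R_0/160$. The algorithm computes $\mathrm{Seq}_\xi$ and runs $\mathrm{Shares}(\kappa)$ for each power of two $\kappa\in[\xi^2,1]$, with total failure probability at most $0.01$. It lets $\mathrm{Alg}$ be the largest among $\mathrm{Seq}_\xi$ and the numbers $Q/11$, and it outputs the corresponding contract. Lemmas 3.1 and 4.2 give the running time and the first inequality.

For the second inequality, suppose that $\mathrm{Opt}_D^{1+\delta}>0$. Take an optimal contract of the virtual instance and divide all its payments by $1+\delta$. This divides both sides of (2) by $1+\delta$, so the result is a deterministic contract for the true instance. Its reward $R$ and expected total payment $P$ satisfy $R-(1+\delta)P=\mathrm{Opt}_D^{1+\delta}>0$. Its utility $U=R-P$ therefore satisfies

$$U\ge\mathrm{Opt}_D^{1+\delta},\qquad\frac UR\ge\frac\delta{1+\delta}\ge\frac\delta2.$$

Hence $\xi\le U/80=T$, and the value $\kappa$ used in the proof of Theorem 5.1 lies in $[\xi^2,1]$. That proof gives $\mathrm{Alg}\ge c\,U^2/R\ge\frac c2\delta\,\mathrm{Opt}_D^{1+\delta}$. ∎

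**Proof of Proposition 5.1.**

*Feasibility.* After any misreport and any action, the utility of agent $i$ is $\sigma_i\big(f(\hat a)-\sum_jc_j(\hat a_j)/\sigma_j+h_i\big)$, where $\hat a$ is the profile played. The term $h_i$ does not depend on the agent's report, and truthful, obedient behavior maximizes the rest. Hence the contract is DSIC.

Comparing the recommended profile $a$ with the one in which only agent $i$ acts gives

$$\sum_{j\ne i}c_j(a_j)/\sigma_j\le f(a)-f(a_i)\le f(a_{-i}).$$

Taking $b_{-i}=a_{-i}$ in the definition of $h_i$ then shows that $t_i\ge0$.

*Utility.* Let $\Phi(\sigma)=\mathbb E\max_a\{f(a)-\sum_jc_j(a_j)/\sigma_j\}$, where agents with zero share idle. Let $\Psi(x)$ be the supremum of $\Phi(\sigma)$ over $\sum_i\sigma_i\le x$, and let $\mathrm{Seq}$ be the supremum of the utility of sequential offers. Set $s=1/50$. Since $\mathbb Eh_i\le2\Phi(2\sigma)$, an affine contract with total share at most $s$ has utility at least $(1-s)\Phi(\sigma)-2s\Phi(2\sigma)$.

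Consider shares with total at most $x\le1/2$. At most $2x/s$ agents have a share above $s/2$. For each of them alone, $\Phi$ is at most $2\mathbb Ev_i(1/2)$, which is at most $2\,\mathrm{Seq}$ by the offer $(1/2,0)$. The other agents can be packed into at most $2x/s+1$ groups of total share at most $s$. By subadditivity of $f$,

$$\Psi(x)\le(2x/s+1)\big(\Psi(s)+2\,\mathrm{Seq}\big).\tag{16}$$

Choose $\sigma$ with total at most $s$ and $\Phi(\sigma)\ge0.9\Psi(s)$. By (16) with $x=2s$, its affine contract has utility $A\ge\Psi(s)/2-\mathrm{Seq}$. By (16) with $x=1/2$, we then have $\Psi(1/2)=O(\max\{A,\mathrm{Seq}\})$. Finally, the proof of Theorem 5.1 and (15) show that $\max\{\mathrm{Seq},\Psi(1/2)\}=\Omega(U^2/R)$. ∎

## D Proofs Omitted from Section 6

**Proof of Theorem 6.1.** By [19], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most $9/10$ of the clauses. Take such a formula with $k$ variables, and an integer $K\ge30$. Set

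$$\tau=5K,\qquad D=K^2,\qquad H=10K^5.$$

For readability, success is worth a large amount $r$, and we specify the expected reward $h=rf$. Dividing rewards, costs, and payments by $r$ gives an instance of our model.

*The instance.* There are $K^3$ main agents. Each is independently a star, a senior, or a junior, with probabilities

$$q_\star=K^{-4},\qquad q_S=\frac1{4K^2},\qquad q_J=1-q_\star-q_S.$$

Note that $q_\star H/2=\tau$ and $q_SD=1/4$.

Each main agent $i$ has a separate collection of weighted items. It consists of the clauses, with equal weights summing to $10$, a *flag* of weight $9$, and a *token* of weight $1$. Agent $i$ also has $k$ helpers, one per variable, each with a single type. The non-idle actions below are distinct single elements of $E$.

- A helper can set its variable to true or to false at no cost. This covers the flag and the clauses satisfied by that value.
- A junior has a *free* action that covers all the clauses, and a *costly* action of value $2D+2\tau-1/2$ and cost $D$.
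- A senior has a *free* action that covers the flag and the token, and a *costly* action of value $2D+2\tau$ and cost $D$.
- A star can *work* at cost $H/2-\tau$.

Let $\mathrm{cov}_i(a)$ be the covered weight in the collection of agent $i$. Let $M(a)$ be the largest value of a costly action in $a$, or $0$ if there is none. Define

$$h(a)=\min\Big\{20K,\sum_i\mathrm{cov}_i(a)\Big\}+M(a)+H\cdot\#\{\text{working stars}\}.$$

Each term is monotone submodular and vanishes on $\emptyset$. Let $\bar h=h(E)$ and $r=2\bar h^2K^6$.

*Lower bound for satisfiable formulas.* Consider the following deterministic contract, in which helpers are never paid.

If exactly one agent reports star, that agent works alone at share $1/2$, and nobody else is paid. If several agents report star, everybody idles and nobody is paid.

Suppose that nobody reports star. If at most $K$ agents report senior, they play their free actions and their helpers play a satisfying assignment. All other agents idle, and everybody idles if more than $K$ report senior. Let $J_i$ be the number of senior reports among the agents other than $i$. Main agent $i$ is paid as follows.

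- If $J_i\ge K$, the agent receives the flat payment $\tau$.
- If $J_i<K$ and the report is junior, the agent receives the flat payment $\tau-1/4$.
- If $J_i<K$ and the report is senior, the agent receives the share $1/4$ and the flat payment $\tau-5(J_i+1)\ge0$.

In the last case $h=20(J_i+1)$, so the expected payment is $\tau$.

We verify (2). Helpers are indifferent. If another agent reports star, agent $i$ is unpaid after every report, and idling is optimal. Otherwise, truthful stars and seniors obtain $\tau$. Truthful juniors obtain $\tau$ if $J_i\ge K$, and $\tau-1/4$ if $J_i<K$. Thus no flat payment is attractive. Reporting star gives stars and seniors at most $\tau$, and it gives juniors at most $\max\{5,\tau-1/4\}=\tau-1/4$.

It remains to consider reporting senior when $J_i<K$. Idling then gives $\tau-1/4$, because only the token is lost. The junior's free action adds nothing, because the helpers cover all the clauses. Costly actions and the star's work are unprofitable at share $1/4$, since $(2D+2\tau)/4\le D$ and $H/4\le H/2-\tau$. Hence the contract is DSIC.

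We bound the utility while ignoring the reward from free actions. Fix a main agent $i$ and condition on no other agent being a star. The principal gains $q_\star H/2=\tau$ in expectation from agent $i$ as a star. The principal pays at most $\tau$ to the other two types, and saves $1/4$ when $i$ is a junior and $J_i<K$.

By Markov's inequality, $\Pr[J_i\ge K]\le1/4$. Another agent is a star with probability at most $1/K$. The utility is therefore at least

$$K^3\cdot\frac14\,q_J\Big(\frac34-\frac1K\Big)\ge\frac{K^3}8.\tag{17}$$

The expected total payment is at most $2\tau K^3=10K^4$. Multiplying all payments by $1+\delta$ gives a deterministic contract for the virtual instance, so

$$\mathrm{Opt}_D^{1+\delta}\ge K^3/16\qquad\text{whenever }\delta\le\frac1{160K}.\tag{18}$$

*Upper bound for formulas that are far from satisfiable.* Suppose that no assignment satisfies more than $9/10$ of the clauses. Then the following holds.

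> (∗) Whatever the other agents do, the junior's free action gives at least as much reward as the senior's free action.

Indeed, if all helpers of agent $i$ idle, both actions give $\mathrm{cov}_i=10$. Otherwise, the junior's action gives $19$ and the senior's gives at most $9+9+1$.

Fix an equilibrium of any mechanism. We may assume that the principal's utility is non-negative, so the expected total payment is at most $\bar h$. Fix a main agent, and let $p^1,p^0\ge0$ be that agent's random payments on success and failure. Given these and the actions, the expected payment is $p^1h/r+p^0(1-h/r)$.

Failure always has probability at least $1/2$, and every type has probability at least $K^{-4}$. Thus $\mathbb E[p^0\mid\lambda_i]\le2\bar hK^4$. Consequently, if the agent sends messages like some type and changes only the actions, the expected payment on failure changes by at most $2\bar h^2K^4/r=K^{-2}$.

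Let $u_S,u_J\ge0$ be the equilibrium utilities of the senior and the junior. Let $y$ be the probability that the star works, and let $\pi$ be the probability that the senior plays the costly action. Define

$$x_\star=\mathbb E\Big[\frac{p^1}r\,\mathbf 1[\text{work}]\ \Big|\ \text{star}\Big],\qquad x=\mathbb E\Big[\frac{p^1}r\,\mathbf 1[\text{costly}]\ \Big|\ \text{senior}\Big].$$

By independence, a type who imitates another type's messages faces the same distribution of signals, payments, and teammates' actions as that type. We use three deviations.

First, the star can idle instead of working. This does not reduce the expected payment on failure, so $x_\star H\ge y(H/2-\tau)$.

Second, the senior can imitate the star, playing the costly action when the star would work and idling otherwise. Since payments are non-negative,

$$u_S\ge x_\star(2D+2\tau)-yD\ge y\tau-\frac{\tau(2D+2\tau)}H\ge y\tau-\frac2{K^2}.\tag{19}$$

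Third, the junior can imitate the senior, replacing each action with the junior's action of the same name. By (∗), the reward can decrease only when the action is costly, and then by at most $1/2$. Also, the junior's costly action gives reward at least $2D$. Hence

$$u_J\ge u_S-\frac x2-\frac1{K^2},\qquad u_J\ge2Dx-\pi D.$$

If $u_J<\tau$, the second inequality gives $x/2\le\pi/4+5/(4K)$. The first inequality and (19) then give

$$u_J\ge y\tau-\frac\pi4-\frac2K.\tag{20}$$

Inequality (20) is trivial if $u_J\ge\tau$.

The principal's utility is the reward minus all costs and all agents' utilities, and these are non-negative. The first two terms of $h$ total at most $20K+2D+2\tau\le3K^2$. By (19) and (20), each main agent contributes in addition at most

$$q_\star y\Big(\frac H2+\tau\Big)-q_S(u_S+\pi D)-q_Ju_J\le2q_\star\tau+\frac2K+\frac\pi4-q_S\pi D\le\frac3K.$$

Summing over the $K^3$ main agents, the principal's utility is at most $6K^2$.

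*Choice of $K$.* For the first claim, take $K=\lfloor1/(160\delta)\rfloor$ and $V=K^3/16$. Then $K\ge100$ and $K\ge1/(166\delta)$. Satisfiable formulas give $\mathrm{Opt}_D^{1+\delta}\ge V$ by (18). The other formulas give utility at most $6K^2=96V/K\le C\delta V$.

For the second claim, (17) and the upper bound differ by a factor $K/48$, and $n=K^3(k+1)$. Taking $K=\lceil(48(k+1))^{1/\alpha}\rceil$ gives $K/48>n^{1/3-\alpha}$. In both cases the instance has polynomial size. ∎

**Proof of Proposition 6.1.** Use the instance above with a satisfiable formula and $K=\lfloor1/(160\delta)\rfloor$. By (18), it suffices to show that simple contracts earn at most $6K^2$.

Under sequential offers, all helpers idle whenever a senior plays the free action. Property (∗) therefore holds in every situation where the upper-bound argument uses it, and the bound $6K^2$ applies.

A linear contract with total share above $1$ has non-positive utility. Otherwise, at most two agents have the share $1/2-\tau/H>1/3$ that a star needs in order to work. The reward is then at most $3K^2+2q_\star H\le6K^2$. ∎
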